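# An Elementary Proof of the Stability Estimates for Conical Regularization by Dilating Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly convex least-squares problem whose constraint is given by a closed convex cone with a base. Jadamba, Khan and Sama proved that the regularization error is $\mathcal O(\sqrt\varepsilon)$ for constructible dilating cones under a Slater condition, and for Henig dilating cones when the original problem has a Lagrange multiplier. We give one short proof of both estimates, which uses neither perturbation theory nor multipliers of the regularized problems. Under the same hypotheses it gives explicit constants for all $\varepsilon\in(0,1)$ and an $\mathcal O(\varepsilon)$ bound for the optimal values.

## 1. Introduction

Consider real Hilbert spaces $U$ and $V$, and a real Banach space $Y$ ordered by a closed convex cone $K\neq\{0\}$ that admits a strictly positive continuous linear functional. Fix bounded linear operators $S\colon U\to V$ and $G\colon U\to Y$, elements $u_d\in U$, $z_d\in V$, $w\in Y$, and a number $\kappa>0$. The problem

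$$
\text{Minimize } J(u):=\frac12\|Su-z_d\|_V^2+\frac\kappa2\|u-u_d\|_U^2\quad\text{subject to } Gu-w\in-K \tag{1.1}
$$

is assumed feasible, so it has a unique solution $\bar u$. It is called *regular* if there is a multiplier $\bar\mu^*$ in the positive dual cone $K^*$ such that

$$
DJ(\bar u)+\bar\mu^*\circ G=0,\qquad \bar\mu^*(G\bar u-w)=0. \tag{1.2}
$$

It satisfies the *Slater condition* if $G\bar a-w\in-\operatorname{int}K$ for some $\bar a\in U$. Equivalently, with $B_Y$ the closed unit ball,

$$
G\bar a-w+kB_Y\subset-K\quad\text{for some } \bar a\in U,\ k>0. \tag{1.3}
$$

The conical regularization of Khan and Sama [8] enlarges $K$ to a solid closed convex cone $\mathcal K_\varepsilon$ and computes the solution $u_\varepsilon$ of

$$
\text{Minimize } J(u)\quad\text{subject to } Gu-w\in-\mathcal K_\varepsilon. \tag{1.4}
$$

Jadamba, Khan and Sama [7] analyze two choices of $\mathcal K_\varepsilon$: the Henig cones $K_\varepsilon$ of [3, 5], and their own constructible cones $C_\varepsilon$. Their main stability result is that $\|u_\varepsilon-\bar u\|_U=\mathcal O(\sqrt\varepsilon)$. It holds for $C_\varepsilon$ under the Slater condition [7, Theorem 3.8], and for $K_\varepsilon$ when (1.1) is regular [7, Theorem 3.3].

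The two cases are proved separately in [7]. For $C_\varepsilon$, the problem is recast as a parametric program in $\ell^\infty$, and the hypotheses of a stability theorem of Alt [1] are verified. For $K_\varepsilon$, the proof passes through the multipliers of (1.4) and a description of the dual cone $K_\varepsilon^*$. Later work on conical regularization includes [6, 9]. We have not had access to the full texts of those two papers, so our comparison is with [7].

In this note both cases follow from one observation: $u_\varepsilon$ violates each normalized scalar constraint by at most a fixed multiple of $\varepsilon$. A Slater point or a multiplier turns this into the same bound for $J(\bar u)-J(u_\varepsilon)$, and this difference dominates the squared error. The complete proof consists of Lemma 2.1 and Section 3.1. It also dispenses with three restrictions in [7]: that $\varepsilon$ be small, that $G\bar u\ne w$, and that $K$ be represented by countably many halfspaces. In Section 3.2 we recover the results of [7] on regularized multipliers, without assuming that $Y$ is reflexive. Section 4 treats $L^\infty$ constraints.

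The tools are classical. Restoring feasibility by moving toward a Slater point is the device behind Zangwill's exact penalty theorem [12] and Robinson's error bound [11]; see also [2]. The square-root dependence of a Hilbert space projection on the convex set appears in Daniel [4]. Our contribution is to show that these elementary arguments suffice for the theorems of [7].

Throughout, $\varepsilon\in(0,1)$, and subscripts on norms are dropped when the space is clear. We write

$$
\bar q:=G\bar u-w,\qquad q_\varepsilon:=Gu_\varepsilon-w,\qquad Q(h):=\frac\kappa2\|h\|_U^2+\frac12\|Sh\|_V^2 .
$$

## 2. The two families of dilating cones

Fix $\beta^*\in Y^*$ of unit norm and strictly positive on $K\setminus\{0\}$, and put $\Theta:=\{y\in K:\beta^*(y)=1\}$. Fix also functionals $\{\lambda_i^*\}_{i\in I}$ of unit norm, with $I$ arbitrary, such that

$$
K=\{y\in Y:\lambda_i^*(y)\ge0\text{ for every }i\in I\}. \tag{2.1}
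$$

The Henig cone and the constructible cone are the closed convex cones

$$
\begin{aligned}
K_\varepsilon&:=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_Y),\\
C_\varepsilon&:=\{y\in Y:(1-\varepsilon)\lambda_i^*(y)+\varepsilon\beta^*(y)\ge0\text{ for every }i\in I\}.
\end{aligned}
$$

Part (i) of the next lemma is in [7], and we prove it again.

**Lemma 2.1.** *The following statements hold.*

(i) $K\subset K_\varepsilon\subset C_\varepsilon$.

(ii) *If $y\in-C_\varepsilon$, then $\lambda_i^*(y)\le2\varepsilon\|y\|$ for every $i\in I$.*

(iii) *If $y\in-K_\varepsilon$, then $\mu^*(y)\le2\varepsilon\|\mu^*\|\,\|y\|$ for every $\mu^*\in K^*$.*

*Proof.* Let $\lambda^*\in K^*$ have unit norm, and set $\lambda_\varepsilon^*:=(1-\varepsilon)\lambda^*+\varepsilon\beta^*$. This functional has norm at most $1$ and is at least $\varepsilon$ on $\Theta$. Hence it is nonnegative on $\Theta+\varepsilon B_Y$, and so on $K_\varepsilon$. Taking $\lambda^*=\lambda_i^*$ gives (i), since $K=\operatorname{cone}\Theta$. Moreover, $\lambda^*_\varepsilon(y)\le0$ implies

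$$
\lambda^*(y)\le(\lambda^*-\lambda_\varepsilon^*)(y)=\varepsilon(\lambda^*-\beta^*)(y)\le2\varepsilon\|y\|.
$$

The choice $\lambda^*=\lambda_i^*$ gives (ii). The choice $\lambda^*=\mu^*/\|\mu^*\|$ gives (iii), which is trivial for $\mu^*=0$. $\square$

**Remark 2.2.** The dilating properties of $C_\varepsilon$ [7, Theorem 2.4] are not needed in Section 3.1, but they follow at once. The definition of $K_\varepsilon$ gives

$$
y+\varepsilon\beta^*(y)B_Y\subset K_\varepsilon\subset C_\varepsilon\quad\text{for every }y\in K, \tag{2.2}
$$

so $K\setminus\{0\}$ lies in the interior of both cones. Parts (i) and (ii) give $\bigcap_\varepsilon C_\varepsilon=K$. Finally, if $y\in C_\varepsilon$ and $\beta^*(y)\le0$, then $y\in K$ by (2.1), and so $y=0$. Thus $C_\varepsilon$ is pointed.

## 3. Stability estimates

From now on $\mathcal K_\varepsilon$ is either $K_\varepsilon$ or $C_\varepsilon$.

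### 3.1. The a priori estimate

Since $J$ is quadratic,

$$
J(v)-J(u)=DJ(u)(v-u)+Q(v-u)\quad\text{for all }u,v\in U. \tag{3.1}
$$

The feasible set of (1.4) is closed and convex, and it contains $\bar u$. Hence $u_\varepsilon$ exists, is unique, and satisfies $DJ(u_\varepsilon)(\bar u-u_\varepsilon)\ge0$. By (3.1),

$$
Q(\bar u-u_\varepsilon)\le J(\bar u)-J(u_\varepsilon). \tag{3.2}
$$

In particular $\frac\kappa2\|u_\varepsilon-u_d\|^2\le J(u_\varepsilon)\le J(\bar u)$, and therefore

$$
\|q_\varepsilon\|\le R:=\|Gu_d-w\|+\|G\|\sqrt{2J(\bar u)/\kappa}. \tag{3.3}
$$

**Theorem 3.1.** *Suppose that one of the following holds.*

(a) *The Slater condition (1.3) is satisfied, and $\mathcal K_\varepsilon$ is $C_\varepsilon$ or $K_\varepsilon$. In this case put $M:=(J(\bar a)-J(\bar u))/k$.*

(b) *Problem (1.1) is regular, and $\mathcal K_\varepsilon=K_\varepsilon$. In this case put $M:=\|\bar\mu^*\|$.*

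*Then, for every $\varepsilon\in(0,1)$,*

$$
\frac\kappa2\|\bar u-u_\varepsilon\|_U^2+\frac12\|S\bar u-Su_\varepsilon\|_V^2\le J(\bar u)-J(u_\varepsilon)\le2MR\,\varepsilon. \tag{3.4}
$$

*In particular, $\|u_\varepsilon-\bar u\|_U\le2\sqrt{MR/\kappa}\,\sqrt\varepsilon$.*

*Proof.* Put $\eta:=2R\varepsilon$. By (3.2), it suffices to show that $J(\bar u)-J(u_\varepsilon)\le M\eta$.

(a) For every $i\in I$, Lemma 2.1(i)–(ii) and (3.3) give $\lambda_i^*(Gu_\varepsilon-w)\le\eta$. Applying $\lambda_i^*$ to (1.3) and taking the supremum over $B_Y$ gives $\lambda_i^*(G\bar a-w)\le-k$. Hence the point

$$
v:=\frac{k\,u_\varepsilon+\eta\,\bar a}{k+\eta}
$$

satisfies $\lambda_i^*(Gv-w)\le0$ for every $i$. By (2.1), $v$ is feasible for (1.1). Since $J$ is convex,

$$
(k+\eta)J(\bar u)\le(k+\eta)J(v)\le kJ(u_\varepsilon)+\eta J(\bar a),
$$

which rearranges to $J(\bar u)-J(u_\varepsilon)\le M\eta$.

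(b) Using (3.1), then (1.2), then Lemma 2.1(iii) with (3.3), we get

$$
J(\bar u)-J(u_\varepsilon)\le-DJ(\bar u)(u_\varepsilon-\bar u)=\bar\mu^*(q_\varepsilon)\le M\eta. \qquad\square
$$

Case (a) contains [7, Theorem 3.8], and case (b) contains [7, Theorem 3.3]. The reduction to $\bar\mu^*(q_\varepsilon)$ in case (b) is also the first step in [7]. Lemma 2.1(iii) and (3.2) replace the rest of that proof.

### 3.2. Consequences for the regularized multipliers

A *multiplier* of (1.4) is an element $\mu_\varepsilon^*\in\mathcal K_\varepsilon^*$ such that

$$
DJ(u_\varepsilon)+\mu_\varepsilon^*\circ G=0,\qquad\mu_\varepsilon^*(q_\varepsilon)=0. \tag{3.5}
$$

In this subsection we assume, as in [7], that $\bar q\ne0$. Then $\beta^*(\bar q)<0$, and $\bar q\in-\operatorname{int}\mathcal K_\varepsilon$ by (2.2). A solvable convex program with a Slater point has a Lagrange multiplier [10, Section 8.3, Theorem 1], so (3.5) is solvable. Choose any solution $\mu_\varepsilon^*$ for each $\varepsilon$, and set $\delta_\varepsilon:=\varepsilon\|\mu_\varepsilon^*\|$.

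The next statement contains [7, Theorems 3.2 and 3.6]. Its proof follows [7, 8], with (2.2) in place of the description of $K_\varepsilon^*$. It needs no constraint qualification for (1.1).

**Theorem 3.2.** *Assume $\bar q\ne0$. For either family of cones,*

$$
Q(\bar u-u_\varepsilon)\le J(\bar u)-J(u_\varepsilon)-\delta_\varepsilon|\beta^*(\bar q)|. \tag{3.6}
$$

*Moreover, $J(u_\varepsilon)\to J(\bar u)$, $u_\varepsilon\to\bar u$ and $\delta_\varepsilon\to0$ as $\varepsilon\to0$.*

*Proof.* By (3.1) and (3.5),

$$
J(\bar u)-J(u_\varepsilon)=\mu_\varepsilon^*(-\bar q)+Q(\bar u-u_\varepsilon). \tag{3.7}
$$

Applying $\mu_\varepsilon^*$ to (2.2) with $y=-\bar q$ gives $\mu_\varepsilon^*(-\bar q)\ge\delta_\varepsilon|\beta^*(\bar q)|$. This proves (3.6).

The family $\{u_\varepsilon\}$ is bounded, so every sequence $\varepsilon_n\to0$ has a subsequence along which $u_{\varepsilon_n}$ converges weakly to some $u$. Since $\lambda_i^*(q_\varepsilon)\le2R\varepsilon$ for every $i$, the point $u$ is feasible for (1.1). By weak lower semicontinuity, $J(\bar u)\le J(u)\le\liminf J(u_{\varepsilon_n})$ along this subsequence. As $J(u_\varepsilon)\le J(\bar u)$, we conclude that $J(u_\varepsilon)\to J(\bar u)$. The other two limits follow from (3.6). $\square$

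**Corollary 3.3.** *Assume $\bar q\neq0$.*

(i) *In either case of Theorem 3.1, $\|\mu_\varepsilon^*\|\le2MR/|\beta^*(\bar q)|$ for every $\varepsilon\in(0,1)$.*

(ii) *For either family of cones, if $\{\mu_\varepsilon^*\}$ is bounded for small $\varepsilon$, then (1.1) is regular.*

*Proof.* Part (i) follows from (3.4) and (3.6). For (ii), the Banach–Alaoglu theorem gives a subnet of $\{\mu_\varepsilon^*\}$, with $\varepsilon\to0$, that converges weak\* to some $\bar\mu^*$. It belongs to $K^*$, because $K^*$ is weak\* closed and contains every $\mathcal K_\varepsilon^*$. Since $u_\varepsilon\to\bar u$, the first equation in (3.5) passes to the limit. By (3.7) and Theorem 3.2, $\mu_\varepsilon^*(\bar q)\to0$. Hence (1.2) holds. $\square$

Thus, when $\bar q\ne0$, regularity of (1.1) is equivalent to boundedness of the Henig multipliers. Under (1.3), the constructible multipliers are bounded and (1.1) is regular. This recovers Propositions 3.4 and 3.9 and Corollaries 3.5 and 3.10 of [7] for an arbitrary Banach space $Y$. The argument for (ii) is the compactness argument of [8], carried out in the weak\* topology.

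## 4. Application to $L^\infty$-constrained problems

Let $\Omega\subset\mathbb R^n$ be a bounded domain, $Y=L^\infty(\Omega)$ and $K=L_+^\infty(\Omega)$. Let $\mathcal D$ be a family of subsets of $\Omega$ of positive measure such that $f\in Y$ is nonnegative a.e. whenever $\int_\Delta f\ge0$ for all $\Delta\in\mathcal D$. In [7], $\mathcal D$ consists of the cells of convex partitions whose diameters tend to zero. Take as $\lambda_i^*$ the mean values over the sets $\Delta\in\mathcal D$, and as $\beta^*$ the mean value over $\Omega$. The constructible regularized constraint becomes

$$
\frac{1-\varepsilon}{|\Delta|}\int_\Delta(Gu-w)\,ds+\frac{\varepsilon}{|\Omega|}\int_\Omega(Gu-w)\,ds\le0\quad\text{for every }\Delta\in\mathcal D. \tag{4.1}
$$

We obtain [7, Theorem 4.3] with an explicit constant.

**Corollary 4.1.** *Suppose that $G\bar a-w\le-k$ a.e. in $\Omega$ for some $\bar a\in U$ and $k>0$. Then, for every $\varepsilon\in(0,1)$, the unique minimizer $u_\varepsilon$ of $J$ subject to (4.1) satisfies*

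$$
\|u_\varepsilon-\bar u\|_U\le2\left(\frac{R\,(J(\bar a)-J(\bar u))}{\kappa k}\right)^{1/2}\sqrt\varepsilon .
$$

*Proof.* The hypothesis is (1.3), so Theorem 3.1(a) applies. $\square$

**Example 4.2.** The test problem of [7, Section 5] shows that the order of the bound on the optimal values in (3.4) cannot be improved. Take $U=\mathbb R$, $J(u)=u^2/2$, $\Omega=(0,1)$ and $(Gu-w)(t)=t-u$, and let $\mathcal D$ consist of the cells of the uniform partitions. Then $\bar u=1$, and (1.3) holds with $\bar a=2$ and $k=1$. Constraint (4.1) reduces to $u\ge1-\varepsilon/2$, so

$$
J(\bar u)-J(u_\varepsilon)=\frac\varepsilon2-\frac{\varepsilon^2}8 .
$$
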